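# Distributed Banach-Picard Iteration with Rough Local Maps: Sharp Round Complexity on Large Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Banach-Picard iteration was introduced under a hypothesis on the average of the agents' maps only. We determine how much communication is lost when the individual maps are rough. Let the average map contract by a factor $\rho$, and let the individual maps be Hölder with exponent $\theta\in[0,1)$. On every network with maximum degree $\Delta\ge3$ and at least $\varepsilon^{-2}$ agents, reaching accuracy $\varepsilon$ takes, in the worst case, at least
$$\bigl(1-\theta-o(1)\bigr)\frac{\ln^2(1/\varepsilon)}{\ln(\Delta-1)\,\ln(1/\rho)}$$
rounds. This holds for all randomized algorithms, with messages of any length, provided the dimension is large compared with the logarithms of the numbers of agents and of map evaluations. If the dimension is also $\varepsilon^{-o(1)}$, a pipelined algorithm sending $O(\ln(1/\varepsilon))$ vectors per message attains the bound, including its constant, on almost every $\Delta$-regular network. We prove lower and upper bounds for a general modulus of continuity. They show that, with polynomially many evaluations, a linear rate independent of dimension and network size is possible at a given spectral gap exactly when the modulus is Lipschitz.

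## I. Introduction

A contraction $H$ can be solved to accuracy $\varepsilon$ by $O(\ln(1/\varepsilon))$ steps of the Banach-Picard iteration $x^{k+1}=H(x^k)$. Andrade, Figueiredo, and Xavier [1] studied the case in which
$$H=\frac1N\sum_{n=1}^N H_n$$
and each $H_n:\mathbb R^d\to\mathbb R^d$ belongs to one agent of a network. With $R(z)=(H_n(z_n)-z_n)_{n=1}^N$ and a Laplacian-type matrix $L$, they proposed the recursion
$$z^{k+2}=(2I-\eta L)z^{k+1}-(I+\beta^2L-\eta L)z^k+\alpha\bigl(R(z^{k+1})-R(z^k)\bigr),\tag{1}$$
and showed that suitable parameters preserve local linear convergence.

The hypothesis stated in [1] concerns $H$ alone. The proof, however, differentiates every $H_n$. This paper asks whether a better analysis, or a different algorithm, could dispense with regularity of the individual maps, and at what price.

### A. Problem Statement

A *modulus* is a nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and at least $1$. We set $\omega(0)=0$. Given $\rho\in(0,1)$, an *instance* is a family $H_1,\dots,H_N$ satisfying the following conditions.

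- **(A1)** There is a point $x^\star$ with $\|x^\star\|\le1$ such that $\|H(x)-x^\star\|\le\rho\|x-x^\star\|$ whenever $\|x-x^\star\|\le2$.
- **(A2)** For all $n,x,y$, we have $\|H_n(x)-H_n(y)\|\le\omega(\|x-y\|)$ and $\|H_n(x^\star)\|\le\omega(1)$.

Condition (A1) is the contraction inequality that [1] obtains from Ostrowski's theorem, with the norm and the radius normalized.

The agents are the vertices of a connected undirected graph. An algorithm with $T$ *rounds* runs in phases $0,\dots,T$. In each phase, every agent evaluates its own map at adaptively chosen points. Between phases, neighbours exchange arbitrary messages. Each agent makes at most $Q\ge1$ evaluations in total and finally outputs a point. The agents may know the graph and all parameters, share randomness, and use arbitrary measurable rules.

Let $T^\star$ be the least $T$ for which some algorithm, on every instance, has root-mean-square error over the agents at most $\varepsilon$ with probability at least $1/2$. Throughout, $0<\varepsilon\le1/2$. Our bounds are expressed through
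$$\Phi(\varepsilon)=\int_\varepsilon^1\ell(t)\frac{dt}{t},\qquad \ell(t)=\ln\frac{\omega(t)}t .$$
The Lipschitz modulus $\omega(t)=Mt$ gives $\Phi(\varepsilon)=\ln M\,\ln(1/\varepsilon)$. The Hölder modulus $\omega(t)=\max\{t,t^\theta\}$ gives $\Phi(\varepsilon)=\frac{1-\theta}2\ln^2(1/\varepsilon)$.

### B. Contributions

The main result (Theorem 1) is a lower bound for all algorithms. If $N\ge(\omega(\varepsilon)/\varepsilon)^2$ and $d$ is large compared with $\ln(NQ/\varepsilon)$, then every graph of maximum degree $\Delta\ge3$ requires, to leading order,
$$\frac{2\,\Phi(\varepsilon)}{\ln(\Delta-1)\,\ln(1/\rho)}\tag{2}$$
rounds.

We also give a pipelined algorithm (Theorem 2). It attains (2) up to a factor $1+o(1)$ on almost every $\Delta$-regular graph in two regimes: when $\omega$ is fixed and $\ln d=o(\Phi(\varepsilon)/\ln(1/\varepsilon))$, and when $\omega(t)=Mt$ with $M\to\infty$. In these regimes, the worst-case dependence on the spectral gap $\gamma$ is $\gamma^{-1/2}$ (Theorem 3).

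Finally, a scalar example shows that (1) itself loses local linear convergence for every continuous non-Lipschitz modulus, whatever its parameters (Theorem 4).

### C. Remarks

The ratio $\Phi(\varepsilon)/\ln(1/\varepsilon)$ is bounded exactly when $\omega(t)/t$ is bounded. Consider algorithms whose budget $Q$ is polynomial in $d$ and $1/\varepsilon$. By Theorems 1 and 2, a guarantee of $C\ln(1/\varepsilon)$ rounds, with $C$ depending only on $\rho$, $\omega$, and the spectral gap, exists if and only if $\omega$ is bounded by a Lipschitz modulus.

The lower bound is a worst-case statement, and its instance depends on $\varepsilon$. Some condition on the size of the network is unavoidable, because flooding performs an exact Banach-Picard step in a number of rounds equal to the diameter. The upper bound counts rounds, and each of its messages contains $O(\ln(1/\varepsilon))$ vectors.

### D. Related Work

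Optimal round complexities are known for decentralized strongly convex optimization [2] and strongly monotone variational inequalities [3] with Lipschitz local operators. They are proportional to $\ln(1/\varepsilon)$. Methods with increasingly long consensus loops, such as those of [4], [5], incur extra logarithms, which tracking removes in that setting.

The closest results concern local gradients that are $M$ times steeper than the average gradient. Mudag [6] uses $O(\sqrt{\kappa_g/\gamma}\,\ln(M\kappa_g)\ln(1/\varepsilon))$ rounds, where $\kappa_g$ is the global condition number. Kovalev, Kupavskii, Rogozin, and Yarmoshik [7] showed that the factor $\ln M$ is necessary; we follow the account of their note in [8]. They use expanders with subdivided edges, as we do in Theorem 3(b). Yarmoshik and Klimenko [8] extended the bound to time-varying networks, for linear-span algorithms and quadratic instances.

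Substituting a power of $1/\varepsilon$ for $M$ in those bounds suggests the order $\ln^2(1/\varepsilon)$, although steep quadratics violate (A2) for the Hölder modulus. Our lower bound covers every modulus, all randomized algorithms, and every sufficiently large graph of bounded degree. It also gives the exact leading constant on the best expanders, which we believe is new even in the Lipschitz case. We do not address acceleration in $\kappa_g$.

Several ingredients are borrowed. Chains of hidden random directions are standard in oracle lower bounds [9], [10], and a smooth chain for centralized contractions appears in [11]. Gaussian masks that cancel across agents are used in private learning [12]. Our algorithm combines dynamic average consensus [13], two-step gossip [14], and Kuhn's triangulation [15]. Running all of its stages at once is in the spirit of waveform relaxation [16].

### E. Organization of the Paper

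Section II gives the algorithm. Section III constructs the hard instances, states the theorems, and proves them. Section IV explains the constant in (2), and Section V concludes. The appendix states the published results that we use.

### Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $\mathbf J_H$ is the Jacobian of $H$. For $z\in\mathbb R^{dN}$, let $\|z\|_N=\|z\|/\sqrt N$. The averaging projection is $P=\frac1N\mathbf 1_N\mathbf 1_N^T\otimes I_d$. The letter $C$ denotes constants that depend only on $\rho$ and on an auxiliary ratio $q$, and that may change between occurrences. The function $\ell$ is nonnegative and nonincreasing, and $\ell(t)\le\ln(\omega(1)/t)$ for $t\le1$.

## II. The Distributed Algorithm

Let $W=\tilde W\otimes I_d$, where $\tilde W$ is symmetric, is compatible with the graph, and satisfies $\tilde W\mathbf 1_N=\mathbf 1_N$. Assume that its other eigenvalues lie in $[-\sigma,\sigma]$, with $0<\sigma<1$. The spectral gap is $\gamma=1-\sigma$. Define $\mu\in(0,1)$ by $\sigma=2\mu/(1+\mu^2)$.

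Choose $q\in(\rho,1)$ and set
$$S=\left\lceil\frac{\ln(2/\varepsilon)}{\ln(1/q)}\right\rceil,\qquad h_j=\frac{(q-\rho)q^{j-1}}{\sqrt d}\quad(1\le j\le S).$$
Kuhn's triangulation divides each cube of the lattice $h_j\mathbb Z^d$ into simplices. The vertices of a simplex form a path with one step of length $h_j$ in each coordinate direction. Let $G_{n,j}$ be the continuous map that equals $H_n$ on the lattice and is affine on each simplex. One evaluation of $G_{n,j}$ costs $d+1$ evaluations of $H_n$. Write $\mathbf G_j(z)=(G_{n,j}(z_n))_{n=1}^N$.

> **Algorithm 1: Pipelined Banach-Picard Iteration**
>
> 1. *Initialization.* Set $z_0^k=0$ for all $k$. All variables lie in $\mathbb R^{dN}$, and those with a negative superscript are zero.
> 2. *Update.* For $k=0,\dots,T$, and for $j=1,\dots,S$ in turn,
> $$u_j^k=\mathbf G_j(z_{j-1}^k),$$
> $$z_j^k=(1+\mu^2)Wz_j^{k-1}-\mu^2z_j^{k-2}+u_j^k-(1+\mu^2)u_j^{k-1}+\mu^2u_j^{k-2}.\tag{3}$$
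> 3. *Output.* Each agent returns its block of $z_S^T$.

One round supplies the products $Wz_j^{k-1}$ for all $j$. The algorithm therefore uses $T$ rounds and at most $(d+1)S(T+1)$ evaluations per agent.

## III. Complexity Analysis

### A. Auxiliary Maps

For the lower bound, take instead $q\in(0,\rho)$. Choose $\tau\in(0,1/8]$ small, and then $K\ge4/(1-q)$ large, so that
$$\frac{q(1+\tau)}{1-4\tau}+\frac4K\left(1+\frac{\ln6}{\ln(1/q)}\right)\le\rho.\tag{4}$$
Set
$$n_0=2+\frac{\ln(6K/(\tau q))}{\ln(1/q)},\qquad c_0=\frac{1-\rho}{40n_0},\qquad \kappa=\frac{\tau}{2K},$$
$$r_j=\frac{1-q}2\,q^j,\qquad s_j=c_0\frac{\omega(r_j)}{r_j}.$$
In this construction, $S$ is the largest integer with $\tau r_S/2\ge\varepsilon$.

Divide the agents into $m$ blocks of equal size. For $1\le j\le S$ and $1\le b\le m$, draw independent vectors $v_j$ and $g_{b,j}$ from $\mathcal N(0,I_d/d)$. We call the vectors with index $j$ *stage $j$*. For an agent $n$ in block $b$, define
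$$\xi_{n,j}=s_j\Bigl(g_{b,j}-\frac1m\sum_{b'=1}^mg_{b',j}\Bigr),\qquad w_{n,j}=v_j+\xi_{n,j}.$$
We call $w_{n,j}$ the agent's *share* of $v_j$. Put $x_0=0$, $x_j=\sum_{i\le j}r_iv_i$, and $x^\star=x_S$.

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ such that:

- $\psi=0$ on $(-\infty,\tau]$, $\psi=1$ on $[1-2\tau,\infty)$, and $0\le\psi'\le1/(1-4\tau)$;
- $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.

Let $\varphi_0=1$ and, for $1\le j\le S$,
$$\varphi_j(x)=\psi\left(\frac{\langle x-x_{j-1},v_j\rangle}{r_j}\right)\chi\left(\frac{\|x-x_{j-1}\|}{Kr_j}\right).$$
The individual maps are
$$H_n(x)=\sum_{j=1}^Sr_j\varphi_{j-1}(x)\Bigl(v_j+\bigl(1-\varphi_j(x)\bigr)\xi_{n,j}\Bigr).\tag{5}$$
Since $\sum_n\xi_{n,j}=0$, their average is $H(x)=\sum_jr_j\varphi_{j-1}(x)v_j$.

### B. Connection between the Maps and the Network

If $\varphi_i(x)=0$ for all $i\ge j$, then $H_n(x)$ equals
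$$H_n^{(j)}(x)=\sum_{i<j}r_i\varphi_{i-1}(x)\Bigl(v_i+\bigl(1-\varphi_i(x)\bigr)\xi_{n,i}\Bigr)+r_j\varphi_{j-1}(x)\,w_{n,j}.\tag{6}$$
The map $H_n^{(j)}$ depends only on the stages before $j$ and on the share $w_{n,j}$. To make progress, an agent has to collect shares through the network.

We say that a graph has *growth $(m,a)$*, where $a>0$, if its vertices can be divided into $m$ blocks of equal size so that every ball of integer radius $t\ge0$ meets at most $6e^{at}$ blocks. In a graph of maximum degree at most $\Delta$, with $\Delta\ge3$, such a ball has at most $3(\Delta-1)^t$ vertices. Every such graph therefore has growth $(N,\ln(\Delta-1))$.

### C. Complexity Theorems

**Theorem 1.** *For $0<q<\rho<1$ there is a constant $C$ with the following property. Let $\omega$ be any modulus, let the graph have growth $(m,a)$, and suppose that*
$$m\ge\left(\frac{\omega(\varepsilon)}{\varepsilon}\right)^2,\qquad d\ge C\ln\frac{NQ}\varepsilon,\qquad T<\frac{2\Phi(\varepsilon)-C\ln(\omega(1)/\varepsilon)}{a\ln(1/q)}.$$
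*For every algorithm with $T$ rounds and budget $Q$, there is an instance on which, with probability at least $9/10$, every agent's output is farther than $\varepsilon$ from $x^\star$. In this instance, all $H_n$ are $C^\infty$ and $H$ is a $\rho$-contraction of $\mathbb R^d$.*

**Theorem 2.** *For $0<\rho<q<1$ there is a constant $C$ with the following property. For every instance and every $\nu\in(\mu,1)$, Algorithm 1 has root-mean-square error at most $\varepsilon$ whenever*
$$T\ge\frac1{\ln(1/\nu)}\left[\frac{\Phi(\varepsilon)}{\ln(1/q)}+C\ln\frac{\omega(1)}\varepsilon+C\ln\frac1\varepsilon\,\ln\frac d{\nu-\mu}\right].$$
*If $\omega(t)=Mt$, one may take $G_{n,j}=H_n$ and replace $d$ by $1$ in this bound.*

**Theorem 3.** *Fix $\rho$. Consider a sequence of problems with $\varepsilon\to0$, $d/\ln(NQ/\varepsilon)\to\infty$, and $Q\ge d\ln^4(\omega(1)/\varepsilon)$. Assume either that $\omega$ is fixed and $\ln d=o(\Phi(\varepsilon)/\ln(1/\varepsilon))$, or that $\omega(t)=Mt$ with $M\to\infty$.*

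*(a) Fix $\Delta\ge3$. If the graphs have maximum degree at most $\Delta$ and $N\ge(\omega(\varepsilon)/\varepsilon)^2$, then*
$$T^\star\ge\frac{(2-o(1))\,\Phi(\varepsilon)}{\ln(\Delta-1)\ln(1/\rho)}.$$
*The bound is attained, up to a factor $1+o(1)$, on $\Delta$-regular graphs whose nontrivial adjacency eigenvalues are at most $2\sqrt{\Delta-1}+o(1)$ in absolute value. This includes almost every $\Delta$-regular graph.*

*(b) Fix $\gamma$. On networks with spectral gap at least $\gamma$, eventually*
$$T^\star\le\frac{0.71\,\Phi(\varepsilon)}{\sqrt\gamma\,\ln(1/\rho)}.$$
*Conversely, let $\gamma=1/(80p^2)$ with $p$ odd, and let $N=m(3p-1)/2$ with $m\ge(\omega(\varepsilon)/\varepsilon)^2$ even. There are networks with this size and gap on which, eventually, $T^\star\ge0.32\,\Phi(\varepsilon)/(\sqrt\gamma\ln(1/\rho))$.*

*Remark 1.* For the Hölder modulus with $0\le\theta<1$, one admissible choice in (a) is $N=2\lceil\varepsilon^{-2}\rceil$, $d=\lceil\ln^2(1/\varepsilon)\rceil$, and $Q=\lceil1/\varepsilon\rceil$.

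**Theorem 4.** *Suppose that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$. For every $N\ge2$ there is an instance with $d=1$ and $H\equiv0$ that has the following property. For all $\alpha\ne0$, $\beta$, $\eta$, and $L$, there is $\delta>0$ such that the only trajectory of (1) that stays in $\{\|z\|\le\delta\}$ and converges linearly to $0$ is the zero trajectory.*

### D. Proof of Theorem 1

If $S<1$, then $\varepsilon$ is bounded below by a constant. In that case $\Phi(\varepsilon)\le\ell(\varepsilon)\ln(1/\varepsilon)\le C\ln(\omega(1)/\varepsilon)$, and there is nothing to prove. Assume $S\ge1$, and use the blocks given by the growth condition.

The proof has three lemmas. The first shows that (5) is an instance. The second shows that a few shares reveal little about $v_j$. The third converts this into a delay.

Let $V=[v_1,\dots,v_S]$, and let $\mathcal E$ be the event
$$\|V^TV-I\|\le\tau(1-q),\qquad \|\xi_{n,j}\|\le2s_j\quad\text{for all }n,j.$$

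**Lemma 1.** *On $\mathcal E$, the maps (5) satisfy (A1) and (A2), and $H$ is a $\rho$-contraction of $\mathbb R^d$. Moreover, $\varphi_S(x)=1$ whenever $\|x-x^\star\|\le\varepsilon$.*

*Proof.* On $\mathcal E$ we have $\|v_j\|\le2$ and $\|V\|^2\le1+\tau$. Summing geometric series gives
$$\|x^\star-x_{j-1}\|\le\frac{2r_j}{1-q}\le\frac{Kr_j}2,\qquad \langle x^\star-x_{j-1},v_j\rangle\ge(1-\tau)r_j.$$
In particular, $\|x^\star\|\le q$. From these inequalities and the definition of $\varphi_j$,
$$\varphi_j(x)=1\ \text{ if }\|x-x^\star\|\le\frac{\tau r_j}2,\qquad \varphi_j(x)=0\ \text{ if }\|x-x^\star\|\ge3Kr_j,\qquad \|\nabla\varphi_j\|\le\frac5{r_j}.\tag{7}$$
This proves the last assertion. It also gives $H_n(x^\star)=x^\star$, so $\|H_n(x^\star)\|\le1\le\omega(1)$.

Differentiating the two factors of each $\varphi_j$ yields
$$\mathbf J_H(x)=q\sum_{j=1}^{S-1}a_jv_{j+1}v_j^T+q\sum_{j=1}^{S-1}v_{j+1}e_j^T,$$
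where $0\le a_j\le1/(1-4\tau)$ and $\|e_j\|\le2/K$. The first sum equals $VDV^T$ for a weighted shift matrix $D$, so its norm is at most $(1+\tau)/(1-4\tau)$.

The vector $e_j$ contains the factor $\chi'$. It vanishes unless $Kr_j\le\|x-x_{j-1}\|\le2Kr_j$, which forces $Kr_j/2\le\|x-x^\star\|\le3Kr_j$. This happens for at most $1+\ln6/\ln(1/q)$ indices. By (4), $\|\mathbf J_H(x)\|\le\rho$.

It remains to check the modulus. Write
$$H_n-H=\sum_jr_j\zeta_j\,\xi_{n,j},\qquad \zeta_j=\varphi_{j-1}(1-\varphi_j).$$
Each $\zeta_j$ takes values in $[0,1]$ and is $10/r_j$-Lipschitz. For $j\ge2$, it vanishes unless $\tau r_j/2\le\|x-x^\star\|\le3Kr_j/q$. Hence at most $n_0$ of these functions are nonzero at any point.

Let $\|x-y\|=t$. At most $2n_0$ terms differ between $x$ and $y$, each by at most
$$2c_0\,\omega(r_j)\min\{1,10t/r_j\}\le20c_0\,\omega(t).$$
For $t\ge r_j$ this uses the monotonicity of $\omega$, and for $t<r_j$ that of $\omega(t)/t$. Therefore
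$$\|H_n(x)-H_n(y)\|\le\rho t+40n_0c_0\,\omega(t)\le\omega(t).\qquad\blacksquare$$

Put $b_j=\kappa^2s_j^2/32$. Since $r_j\ge\varepsilon$, we have $s_j\le\omega(\varepsilon)/\varepsilon$, and so $b_j\le m/2$.

**Lemma 2.** *Fix $j$ and a set of at most $b_j$ blocks. Let $e$, with $\|e\|\le1$, be a function of the stage-$j$ shares of these blocks and of variables independent of stage $j$. Then*
$$\mathbb P\bigl(\langle e,v_j\rangle>\kappa\bigr)\le2\exp(-\kappa^2d/8).$$

*Proof.* For the empty set, this follows from the scalar Gaussian tail bound. Otherwise, let $b$ be the number of blocks and $\bar w$ the mean of their shares. Then $\bar w-v_j$ is independent of $v_j$ and has covariance $s_j^2(1/b-1/m)I_d/d$.

The differences between these shares and $\bar w$ are uncorrelated with $(v_j,\bar w)$. All the variables are jointly Gaussian, so the differences are independent of that pair. Consequently,
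$$v_j=f\bar w+v^\perp,\qquad f=\frac1{1+s_j^2(1/b-1/m)}\le\frac{2b}{s_j^2}\le\frac{\kappa^2}{16},$$
where $f\bar w\sim\mathcal N(0,fI_d/d)$, and $v^\perp\sim\mathcal N(0,(1-f)I_d/d)$ is independent of $e$.

By Theorem 5(i), the event $\|f\bar w\|>\kappa/2$ has probability at most $\exp(-d/2)$. The event $\langle e,v^\perp\rangle>\kappa/2$ has probability at most $\exp(-\kappa^2d/8)$. $\blacksquare$

Let $t_j$ be the number of integers $t\ge0$ with $6e^{at}\le b_j$. Set $T_0=0$ and $T_j=t_1+\dots+t_j$.

**Lemma 3.** *Let $T<T_S$. Except with probability at most $2N(Q+1)S\exp(-\kappa^2d/8)$, the function $\varphi_S$ vanishes at the output of every agent.*

*Proof.* Treat each output as one more query in phase $T$. Define an *ideal run* of the algorithm, with the same random seed, in which the queries of agent $n$ in phases $T_{j-1}\le k<T_j$ are answered by the map $H_n^{(j)}$ of (6).

Fix $n$ and $j$. In the ideal run, stage $j$ does not enter any answer before phase $T_{j-1}$, and information crosses one edge per round. Thus the history of agent $n$ before phase $T_j$ is a function of:

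- the random seed and the stages before $j$;
- the stage-$j$ shares of the agents within distance $t_j-1$ of $n$ (none if $t_j=0$).

Those agents belong to a fixed set of at most $b_j$ blocks.

Fix also $l\le Q+1$, and let $x$ be the $l$th query of agent $n$ in the ideal run. If this query is made before phase $T_j$ and $x\ne x_{j-1}$, put $e=(x-x_{j-1})/\|x-x_{j-1}\|$. In all other cases put $e=0$. Lemma 2 applies to $e$.

If the query is made before phase $T_j$ and $\varphi_j(x)\ne0$, then $\langle x-x_{j-1},v_j\rangle>\tau r_j$ and $\|x-x_{j-1}\|<2Kr_j$. Hence $\langle e,v_j\rangle>\kappa$. Take a union bound over $n$, $j$, and $l$. Outside an event of the stated probability, every $\varphi_j$ vanishes at all ideal queries made before phase $T_j$.

In that case, an ideal query in a phase $T_{j-1}\le k<T_j$ satisfies $\varphi_i(x)=0$ for all $i\ge j$. By (6), its answer is the true value $H_n(x)$. By induction over the queries, the real and ideal runs coincide. Since $T<T_S$, the function $\varphi_S$ vanishes at all outputs. $\blacksquare$

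We now count the rounds. We have $t_j\ge\ln(b_j/6)/a\ge(2\ell(r_j)-C)/a$. Also $S\le\ln(1/\varepsilon)/\ln(1/q)$ and $\varepsilon\le r_S<2\varepsilon/(\tau q)$. Since $\ell$ is nonincreasing,
$$\ln(1/q)\sum_{j=1}^S\ell(r_j)\ge\int_{r_S}^{r_0}\ell(t)\frac{dt}t\ge\Phi(\varepsilon)-C\ell(\varepsilon).$$
It follows that
$$T_S\ge\frac{2\Phi(\varepsilon)-C\ln(\omega(1)/\varepsilon)}{a\ln(1/q)}>T.$$

Next, put $\delta=\tau(1-q)/3$. If all singular values of $V$ lie within $\delta$ of $1$, then $\|V^TV-I\|\le3\delta$. For $d\ge4S/\delta^2$, Theorem 5 therefore gives
$$\mathbb P(\mathcal E^c)\le2\exp(-\delta^2d/8)+NS\exp(-d/2).$$
Let $d\ge C\ln(NQ/\varepsilon)$ with $C$ large. Then $d\ge4S/\delta^2$, and this probability and that of Lemma 3 sum to at most $1/10$.

By Lemma 1, with probability at least $9/10$, the event $\mathcal E$ holds and every output is farther than $\varepsilon$ from $x^\star$. Averaging over the Gaussian vectors yields a realization in $\mathcal E$ for which this has probability at least $9/10$ over the seed alone. $\blacksquare$

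*Remark 2 (gradient maps).* If $q$ is a sufficiently small absolute multiple of $\rho$, Theorem 1 also holds with $H_n=I-\nabla f_n$, even when the values of $f_n$ are revealed. The average of the $f_n$ then has Hessian between $(1-\rho)I$ and $(1+\rho)I$.

To see this, take $\tau=1/8$, $K=8$, $q\le1/2$, and $f_n(x)=\frac12\|x\|^2-F_n(x)$, where
$$F_n(x)=\sum_jr_j\varphi_{j-1}(x)\bigl\langle x-x_{j-1},\,v_j+(1-\varphi_j(x))\xi_{n,j}\bigr\rangle .$$
The bounds (7) still hold, $\|\nabla^2\varphi_j\|=O(r_j^{-2})$, and $\nabla F_n(x^\star)=x^\star$.

In the average of the $F_n$, the first term is linear. The Hessian of term $j\ge2$ has norm $O(q)$ and vanishes unless $\tau r_{j-1}/2\le\|x-x^\star\|\le3Kr_{j-1}$. Each point lies in $O(1)$ such shells, with absolute constants, so $\|\mathbf J_H\|=O(q)\le\rho$.

The term containing $\xi_{n,j}$ vanishes wherever $\zeta_j$ does. Its gradient is at most $Cr_js_j$ and its Hessian is at most $Cs_j$. The modulus estimate of Lemma 1 therefore applies with a smaller $c_0$.

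Finally, $\varphi_i\ge0$, so $\varphi_i(x)=0$ implies $\nabla\varphi_i(x)=0$. Truncating $F_n$ as in (6) thus preserves both values and gradients at the relevant queries, and Lemmas 2 and 3 are unchanged.

### E. Proof of Theorem 2

We return to the parameters of Section II and first analyse a single stage.

**Lemma 4.** *Let $z^k$ and $u^k$ obey (3), and suppose that $\|u^k-\bar u\|_N\le A\nu^k$ for all $k\ge0$. Then*
$$\|z^k-P\bar u\|_N\le\frac{5\,(A+\|\bar u\|_N)}{(\nu-\mu)^2}\,\nu^k .$$

*Proof.* Since $PW=P$, the sequence $P(z^k-u^k)$ satisfies a homogeneous recursion with zero initial values. Hence $Pz^k=Pu^k$, and $\|Pz^k-P\bar u\|_N\le A\nu^k$.

Let $f^k=u^k-(1+\mu^2)u^{k-1}+\mu^2u^{k-2}$. The constant part $\bar u$ of the input contributes $\bar u$ to $f^0$, $-\mu^2\bar u$ to $f^1$, and nothing afterwards. The remaining part contributes at most $A\nu^k(1+2/\nu+\mu^2/\nu^2)$. Thus
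$$\|f^k\|_N\le4(A+\|\bar u\|_N)\,\nu^{k-1}.$$
Solving (3) gives $z^k=\sum_{t=0}^k\pi_t(W)f^{k-t}$, where
$$\sum_{t\ge0}\pi_t(\lambda)X^t=\frac1{1-(1+\mu^2)\lambda X+\mu^2X^2}.$$
For $|\lambda|\le\sigma$, the denominator equals $(1-cX)(1-\bar cX)$ for a complex number $c$ with $|c|=\mu$. Therefore $|\pi_t(\lambda)|\le(t+1)\mu^t$, and
$$\|(I-P)z^k\|_N\le\frac{4(A+\|\bar u\|_N)\nu^{k-1}}{(1-\mu/\nu)^2}\le\frac{4(A+\|\bar u\|_N)}{(\nu-\mu)^2}\,\nu^k.$$
Adding the two estimates proves the lemma. $\blacksquare$

On each simplex, every column of the Jacobian of $G_{n,j}$ is a difference quotient of $H_n$ with step $h_j$. Hence $G_{n,j}$ is Lipschitz with constant
$$\frac{\sqrt d\,\omega(h_j)}{h_j}\le\Lambda_j:=\frac d{q-\rho}\cdot\frac{\omega(q^{j-1})}{q^{j-1}}.$$

Define $y_0=0$ and $y_j=\frac1N\sum_nG_{n,j}(y_{j-1})$. We claim that $\|y_j-x^\star\|\le q^j$, which holds for $j=0$. If it holds for $j-1$, the vertices of a simplex containing $y_{j-1}$ lie within $(1+q-\rho)q^{j-1}\le2$ of $x^\star$. The point $y_j$ is a convex combination of the values of $H$ at these vertices. By (A1),
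$$\|y_j-x^\star\|\le\rho(1+q-\rho)q^{j-1}\le q^j.$$

Let $\bar u_j=\mathbf G_j(\mathbf 1_N\otimes y_{j-1})$. Then $P\bar u_j=\mathbf 1_N\otimes y_j$. By (A2), $\|\bar u_j\|_N\le\omega(1)+\omega(2)\le B:=3\omega(1)$. With $\Gamma=5/(\nu-\mu)^2$, Lemma 4 and induction on $j$ give
$$\|z_j^k-\mathbf 1_N\otimes y_j\|_N\le A_j\nu^k,\qquad A_0=0,\quad A_j=\Gamma(\Lambda_jA_{j-1}+B).$$
Since $A_j+B\le2\Gamma\Lambda_j(A_{j-1}+B)$, we get $A_S\le B\prod_j(2\Gamma\Lambda_j)$. The output error is at most $q^S+A_S\nu^T$. It is therefore at most $\varepsilon$ once
$$T\ln\frac1\nu\ge\ln\frac{2B}\varepsilon+S\ln\frac{2\Gamma d}{q-\rho}+\sum_{j=1}^S\ell(q^{j-1}).$$
Finally, $S\le C\ln(1/\varepsilon)$ and $q^S\ge q\varepsilon/2$, so
$$\ln(1/q)\sum_{j=1}^S\ell(q^{j-1})\le\Phi(q^S)\le\Phi(\varepsilon)+C\ln\frac{\omega(1)}\varepsilon.$$
This proves the bound. If $\omega(t)=Mt$, the same argument applies with $G_{n,j}=H_n$, $\Lambda_j=M$, and $y_j=H(y_{j-1})$. $\blacksquare$

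### F. Proof of Theorem 3

For fixed $q$, $\mu$, and $\nu$, the error terms in Theorems 1 and 2 are $o(\Phi(\varepsilon))$ in both regimes. Algorithm 1 uses $O(d\ln^3(\omega(1)/\varepsilon))$ evaluations, which is eventually within the budget. Letting $q\to\rho$ and $\nu\to\mu$, we obtain
$$\frac2a-o(1)\le\frac{T^\star\ln(1/\rho)}{\Phi(\varepsilon)}\le\frac1{\ln(1/\mu)}+o(1).\tag{8}$$
The left inequality requires growth $(m,a)$ with $m\ge(\omega(\varepsilon)/\varepsilon)^2$. In both regimes, $\omega(\varepsilon)/\varepsilon\to\infty$.

(a) Take $a=\ln(\Delta-1)$. For a regular graph, let $\tilde W$ be the adjacency matrix divided by $\Delta$. The value $\sigma=2\sqrt{\Delta-1}/\Delta$ corresponds to $\mu=(\Delta-1)^{-1/2}$. Under the eigenvalue assumption, every larger $\mu<1$ is eventually admissible, so the two sides of (8) agree. The claim about almost every graph follows from Theorem 6.

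(b) Let $g=\ln(1/\mu)$. Then $\gamma=1-1/\cosh g\le g^2/2$, so $1/g\le1/\sqrt{2\gamma}<0.71/\sqrt\gamma$. This gives the upper bound.

For the converse, Theorem 6 provides a cubic graph on $m$ vertices whose smallest nonzero Laplacian eigenvalue is at least $1/6$, because $3-2\sqrt2>1/6$. Replace each edge by a path with $p$ edges. Assign each vertex to the nearest original vertex, which gives $m$ blocks of size $(3p-1)/2$.

A ball of radius $t$ meets only blocks at distance at most $t/p+1$, in the cubic graph, from the block of its centre. There are at most $6\cdot2^{t/p}$ of these. The new graph therefore has growth $(m,(\ln2)/p)$.

To bound its gap, let $f$ be a real function on the vertices, and let $E$ be the sum of its squared differences across edges. Let $c$ be its mean over the original vertices $o$. The Cauchy-Schwarz inequality along each path gives $\sum_o(f(o)-c)^2\le6pE$. For $n$ in the block of $o$, it also gives $(f(n)-f(o))^2\le\frac p2E_o$, where $E_o$ is the part of $E$ inside that block. Hence
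$$\sum_n(f(n)-c)^2\le2\cdot\frac{3p}2\Bigl(6p+\frac p2\Bigr)E\le20p^2E.$$
The nonzero eigenvalues of the Laplacian $\mathcal L$ thus lie in $[1/(20p^2),6]$. So $\tilde W=I-\mathcal L/4$ has spectral gap at least $\gamma=1/(80p^2)$. Since $2/a=2p/\ln2>0.32/\sqrt\gamma$, the result follows from (8). $\blacksquare$

### G. Proof of Theorem 4

Choose numbers $c_n$ with $0<|c_n|\le1$ and $\sum_nc_n=0$, and let $H_n(x)=c_n\,\omega(|x|)$. A modulus is subadditive, so (A2) holds. Also $H\equiv0$. As $z\to0$,
$$R(z)\to0\qquad\text{and}\qquad\|R(z)\|/\|z\|\to\infty.\tag{9}$$

Let $z^k$ converge linearly to $0$, so that $U_k=\sum_{i\ge k}\|z^i\|$ is bounded by a decreasing geometric sequence. Summing (1) from $k$ to infinity gives $\|R(z^k)\|\le C'U_k$, where $C'$ depends on the parameters of (1). If $U_k>0$ for all $k$, then (9) implies $\|z^k\|/U_k\to0$. Thus $U_{k+1}/U_k\to1$, which contradicts the geometric bound.

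The trajectory is therefore eventually zero. If $z^k$ is its last nonzero term, (1) gives $-\alpha R(z^k)=(I+\beta^2L-\eta L)z^k$. By (9), this is impossible when $\|z^k\|\le\delta$ and $\delta$ is small. $\blacksquare$

## IV. Intuition for (2)

This section is informal. At distance $r$ from the fixed point, the useful part of $H$ has size about $r$. An individual map may vary there by $\omega(r)$, so it can hide the next step under noise that is $s=\omega(r)/r$ times larger. Removing the noise takes about $s^2$ shares, and collecting them takes $2\ln s/\ln(\Delta-1)$ rounds. New noise appears at every scale, so information collected earlier does not help. Summing over $r=\rho,\rho^2,\dots$ gives (2).

On the best expanders, two-step gossip reduces disagreement by a factor $\sqrt{\Delta-1}$ per round, which matches the rate at which shares can be collected. A method that completes each averaging before starting the next must also make the agents' next evaluation points agree very closely, and this costs additional rounds. In Algorithm 1, every stage keeps converging while the later ones run. Each factor $s$ then enters the error only once, through the product $\prod_j\Lambda_j$.

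## V. Conclusion and Future Work

Contractivity of the average map does not by itself give a linear rate governed by the spectral gap. On large bounded-degree expanders, and in dimension large compared with $\ln(NQ/\varepsilon)$, rough individual maps force a number of rounds of order at least $\Phi(\varepsilon)$. In the regimes of Theorem 3, which include Hölder maps and very steep Lipschitz maps, we determined the leading constant on almost every regular graph.

Two questions remain open. We do not know whether the same constant can be reached with one vector per message. For non-Lipschitz moduli, we also do not know whether the term $\ln d\,\ln(1/\varepsilon)$ in Theorem 2 is necessary. That term leaves a gap between our bounds when the dimension is very large or $\omega(t)/t$ grows very slowly.

## Appendix: Auxiliary Results

**Theorem 5** (Gaussian concentration; see [17]).

*(i) Let $g\sim\mathcal N(0,I_d/d)$, $\|e\|\le1$, and $u>0$. Then $\mathbb P(\langle e,g\rangle>u)$ and $\mathbb P(\|g\|>1+u)$ are both at most $\exp(-du^2/2)$.*

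*(ii) Let $V$ have $S\le d$ independent columns with this distribution. With probability at least $1-2\exp(-du^2/2)$, all its singular values lie within $\sqrt{S/d}+u$ of $1$.*

**Theorem 6** (Friedman [18]). *Fix $\Delta\ge3$ and $u>0$. Consider a uniformly random $\Delta$-regular graph on $N$ vertices, with $N\Delta$ even. With probability tending to $1$ as $N\to\infty$, all its adjacency eigenvalues other than the largest are at most $2\sqrt{\Delta-1}+u$ in absolute value.*
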